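\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,enumitem}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Rbb}{\mathbb{R}}
\newcommand{\key}{\operatorname{key}}
\newcommand{\question}[1]{\par\smallskip\noindent\fbox{\parbox{0.97\linewidth}{#1}}\par\smallskip}

\title{The Exact Approximation Ratio of Adaptive Beam Search,\\ and a Variant with Optimally Few Expansions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adaptive beam search (ABS) is a nearest-neighbor search on graphs whose stopping rule is governed by a parameter $\gamma\ge0$. Agrawal and Shiragur~\cite{AS} proved that its approximation ratio is $\frac{\alpha+1}{\alpha(\gamma+1)-1}$ on $\alpha$-reachable graphs, and gave a smaller upper bound for sorted $\alpha$-reachable graphs under $\ell_2$. They asked for the tight constant in the second setting, and neither bound limits the cost of the search. We show that the tight constant is
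\[
\max\left(1,\ \frac{\alpha}{\alpha(\gamma+1)-1},\ \frac{\alpha\sqrt{\alpha^2+2}}{\alpha^2(\gamma+1)-1},\ \frac{\alpha^3+1}{\alpha^3(\gamma+1)-1}\right)
\]
for all $\alpha>1$, all $\gamma\ge 0$ and every number $k$ of neighbors. It is strictly smaller than their bound wherever tightness was open, and the matching examples are slow-preprocessing DiskANN graphs in the plane. We then obtain their general-metric guarantee together with a cost bound, by changing the order of expansion. On any $\alpha$-reachable graph with $\alpha$ fixed, and for any $\varepsilon\in(0,1]$ chosen at query time, the new search returns $(1+\varepsilon)$-approximate $k$ nearest neighbors. For data of spread $\Delta$, it expands $O(k+\log\Delta+\varepsilon^{-d})$ nodes in fixed doubling dimension $d$, and $O(k+\log\Delta+\varepsilon^{-(d-1)})$ nodes in $\Rbb^d$, $d\ge2$. Each term of the last bound is necessary. ABS, by contrast, may have to expand almost every node.
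\end{abstract}

\section{Introduction}\label{sec:intro}

A graph-based index such as DiskANN~\cite{diskann} answers a query $q$ by exploring a directed graph on the $n$ data points, and reports the $k$ closest points that it has seen. Indyk and Xu~\cite{IX} identified a property of the graph, $\alpha$-reachability, under which greedy search has approximation ratio $\frac{\alpha+1}{\alpha-1}$. Gollapudi et al.~\cite{GKSW} observed that DiskANN's slow preprocessing yields \emph{sorted} $\alpha$-reachable graphs, on which the Euclidean ratio is $\frac{\alpha}{\alpha-1}$. Al-Jazzazi et al.~\cite{ABS} introduced adaptive beam search (ABS), which continues until the best candidate is $\gamma+1$ times as far from $q$ as the current $k$-th neighbor. They proved a ratio of $2/\gamma$ on navigable graphs.

Agrawal and Shiragur~\cite[Theorems~1.1 and~1.2]{AS} unified these results. Whenever the respective expression is at least $1$, they bound the ratio of ABS by
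\begin{equation}\label{eq:old}
C_{\rm gen}=\frac{\alpha+1}{\alpha(\gamma+1)-1}
\qquad\text{and}\qquad
C_{\rm AS}=\max\left(\frac{\alpha}{\alpha(\gamma+1)-1},\frac{\alpha^2+1}{\alpha^2(\gamma+1)-1}\right).
\end{equation}
The first bound is for $\alpha$-reachable graphs in any metric, and it is tight. The second is for sorted $\alpha$-reachable graphs under $\ell_2$, and was shown to be tight only where its first term is the larger one. Their paper poses the first question below as future work, and lists the lack of a running-time bound as a limitation.

\question{\textbf{Q1.} What is the exact worst-case ratio of ABS on sorted $\alpha$-reachable graphs under $\ell_2$?}
\question{\textbf{Q2.} Can the guarantee $C_{\rm gen}$ be obtained on the same graphs with provably few expansions?}

\paragraph{Our results.}
Let $a_1,\dots,a_k$ be the true nearest neighbors of $q$ and $b_1,\dots,b_k$ the returned nodes, both in order of distance from $q$. Call the answer \emph{$c$-approximate} if $D(b_i,q)\le c\cdot D(a_i,q)$ for every $i$. Our first theorem settles Q1.

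\begin{theorem}\label{thm:ratio}
Let $\alpha>1$, $\gamma\ge0$ and $k\ge1$, and put
\[
C=\max\left(1,\ \frac{\alpha}{\alpha(\gamma+1)-1},\ \frac{\alpha\sqrt{\alpha^2+2}}{\alpha^2(\gamma+1)-1},\ \frac{\alpha^3+1}{\alpha^3(\gamma+1)-1}\right).
\]
\begin{enumerate}[label=(\alph*)]
\item On every sorted $\alpha$-reachable graph under $\ell_2$, for every start node and every query with pairwise distinct distances to the nodes, ABS returns a $C$-approximate answer.
\item For every $c$ with $1\le c<C$, there are a point set in $\Rbb^2$, a start node and such a query for which ABS on the slow-preprocessing graph has $D(b_i,q)>c\cdot D(a_i,q)$ for all $i=1,\dots,k$.
\end{enumerate}
\end{theorem}

The last two terms of $C$ are both strictly smaller than the second term of $C_{\rm AS}$. Hence $C<C_{\rm AS}$ whenever that term exceeds both $1$ and the first term, that is, for
\[
(\alpha-1)^2/\alpha<\gamma<2/\alpha^2 .
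\]
This is the whole range left open in~\cite{AS}. For the common choice $\alpha=1.2$ it begins at $\gamma=1/30$. Table~\ref{tab:values} shows that each of the three fractions in $C$ is needed. The theorem also gives the exact threshold for perfect recall: ABS always returns the true top $k$ on these graphs if and only if
\[
\gamma\ \ge\ \max\left(\frac1\alpha,\ \frac{1+\alpha\sqrt{\alpha^2+2}}{\alpha^2}-1,\ \frac{2}{\alpha^3}\right).
\]
At $\alpha=1.2$ the threshold is about $1.240$, whereas \eqref{eq:old} requires about $1.389$.

\begin{table}[ht]
\centering
\caption{The previous bound and the exact ratio, rounded to three decimals.}\label{tab:values}
\smallskip
\begin{tabular}{ccccc}
\toprule
$\alpha$ & $\gamma$ & $C_{\rm AS}$ & $C$ & Largest fraction in $C$\\
\midrule
1.2 & 0.05 & 4.766 & 4.615 & first\\
1.2 & 0.1 & 4.178 & 3.811 & second\\
1.2 & 0.2 & 3.352 & 3.057 & second\\
1.05 & 1 & 1.745 & 1.640 & third\\
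\bottomrule
\end{tabular}
\end{table}

ABS itself does not answer Q2. It can need $n-k-3$ expansions in the plane to reach any ratio below $\frac{\alpha}{\alpha-1}$ (Remark~\ref{rem:slow}). We therefore order the candidates by a lower bound on the distance from $q$ of the points that they can lead to. We call the result \emph{lower-bound beam search} (LBS). It uses no index structure besides the graph.

\begin{theorem}\label{thm:lbs}
Let $G$ be an $\alpha$-reachable graph in any metric, whose node set has spread $\Delta$. For every start node, query and $c\ge1$, LBS with parameter $c$ returns a $c$-approximate answer. If $c>1$ and $\varepsilon=\min(c-1,1)$, it expands at most
\[
2k+\log_\alpha(4\Delta)+M
\]
nodes, where
\begin{enumerate}[label=(\alph*)]
\item $M=\Bigl(1+\frac{64(\alpha+1)}{(\alpha-1)^2\varepsilon}\Bigr)^{d}$ if the node set has doubling dimension $d$;
\item $M=O_{\alpha,d}\bigl(\varepsilon^{-(d-1)}\bigr)$ if the nodes and the query lie in $(\Rbb^d,\ell_2)$ with $d\ge2$.
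\end{enumerate}
\end{theorem}

For $0\le\gamma<2/\alpha$, the choice $c=C_{\rm gen}$ gives the guarantee of~\cite[Theorem~1.1]{AS} with no loss in the constant, and now with a cost bound. Theorem~\ref{thm:lower} shows that in $\Rbb^d$ no graph search can improve the order of any of the three terms.

\paragraph{Contributions.}
\begin{itemize}[leftmargin=*,itemsep=1pt]
\item \textbf{The exact ratio of ABS.} Ptolemy's inequality and an inequality for two consecutive sorted hops replace the semidefinite program of~\cite{AS}. A spiral in the plane attains the resulting bound (Section~\ref{sec:theory}).
\item \textbf{Arbitrary accuracy at optimal cost.} LBS reaches every ratio $1+\varepsilon$ on a graph with fixed $\alpha$, with an asymptotically optimal number of expansions in $\Rbb^d$ (Section~\ref{sec:lbs}).
\end{itemize}

\section{Related work}\label{sec:related}

\paragraph{Approximation ratios on reachable graphs.}
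The closest work is~\cite{AS}, which builds on~\cite{IX,GKSW,ABS}. From~\cite{ABS,AS} we take the plan of walking from a returned node toward a missed node until the walk meets an unexpanded node. In~\cite{AS}, sortedness is used only when this walk has one hop. We show that it also helps for two hops, and that it stops helping at three. The first fraction in $C$, and its tightness for $k=1$, are due to~\cite{AS}. Ptolemy's inequality was used for pivot-based similarity search by Hetland~\cite{Hetland}.

\paragraph{Bounding the cost of the search.}
To obtain ratio $1+\varepsilon$ from~\cite{IX,GKSW}, one must build the graph with $\alpha=\Omega(1/\varepsilon)$. Indyk and Xu~\cite[Theorem~3.6]{IX} also showed that a dense cluster can stall the search for a linear number of steps, a device that we reuse. Har-Peled, Raichel and Robson~\cite{HRR} allow $\varepsilon$ to be chosen at query time. They find one approximate neighbor in $\Rbb^d$ in time $O(\log\Delta+\varepsilon^{-d})$ by searching among well-separated points. Their search runs on a specific greedy-permutation graph, from a fixed start and with stored insertion distances. Navigating nets~\cite{KL} give a bound of the same additive form for a hierarchy of nets. Theorem~\ref{thm:lbs} is not a faster data structure than these. Its point is that $\alpha$-reachability alone suffices, from any start and for any $k$.

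Visiting candidates in order of a distance lower bound is classical for trees~\cite{AMNSW,HS}. Our part is a lower bound that is valid on $\alpha$-reachable graphs and forces the expanded nodes apart. We combine it with the geometric convergence argument of~\cite{IX} and a packing argument as in~\cite{KL,HRR}.

\section{Preliminaries}\label{sec:prelim}

Let $G=(V,E)$ be a directed graph on $n\ge\max(k,2)$ points of a metric space with distance $D$. The \emph{spread} is $\Delta=D_{\max}/D_{\min}$, where $D_{\max}$ and $D_{\min}$ are the largest and smallest distances between distinct nodes. The set $V$ has \emph{doubling dimension} $d$ if each of its balls is covered by $2^d$ balls of half the radius. Repeated halving then shows that a ball of $V$ of radius $R$ contains at most $\max(1,(4R/\sigma)^d)$ nodes with pairwise distances at least $\sigma$.

\begin{definition}[\cite{IX,GKSW}]
Let $\alpha>1$. The graph $G$ is \emph{$\alpha$-reachable} if for all distinct $u,a\in V$ with $(u,a)\notin E$, some out-neighbor $t$ of $u$ satisfies $\alpha D(t,a)\le D(u,a)$. It is \emph{sorted $\alpha$-reachable} if $t$ can always be chosen to satisfy $D(u,t)\le D(u,a)$ as well. We say that $t$ \emph{certifies} $(u,a)$.
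\end{definition}

\textbf{DiskANN graphs.} For each node $u$, \emph{slow preprocessing} scans all other nodes $w$ by increasing distance from $u$. It adds the edge $(u,w)$ unless an out-neighbor $t$ accepted earlier \emph{prunes} $w$, meaning that $\alpha D(t,w)\le D(u,w)$. The scanning order makes the graph sorted $\alpha$-reachable~\cite{GKSW}.

\textbf{Graph search.} A search maintains a set $B$ of \emph{discovered} nodes, initially just the start node $s$. \emph{Expanding} a discovered node adds its out-neighbors to $B$. We write $B_e$ for the expanded nodes and $B_u=B\setminus B_e$. At termination, the $k$ nodes $b_1,\dots,b_k$ of $B$ closest to $q$ are returned.

\textbf{Adaptive beam search~\cite{ABS}.} While $B_u\neq\emptyset$, ABS selects the node $x\in B_u$ closest to $q$. It stops if $k$ nodes $v\in B\setminus\{x\}$ satisfy $(\gamma+1)D(v,q)\le D(x,q)$, and otherwise it expands $x$.

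\begin{lemma}\label{lem:ranks}
Let $c\ge1$ and $|B|\ge k$. If $D(b_k,q)\le c\,D(a,q)$ for all $a\in V\setminus B$, then the answer is $c$-approximate.
\end{lemma}
\begin{proof}
If $a_1,\dots,a_i\in B$, then $D(b_i,q)=D(a_i,q)$. Otherwise $a_j\notin B$ for some $j\le i$, and $D(b_i,q)\le D(b_k,q)\le cD(a_j,q)\le cD(a_i,q)$.
\end{proof}

\section{The exact ratio of adaptive beam search}\label{sec:theory}

Throughout this section $G$ is sorted $\alpha$-reachable and $D$ is the $\ell_2$ metric. Put $\tau=\gamma+1$, $\rho=1/\alpha$, and
\[
N_1=1,\qquad N_2=\sqrt{1+2\rho^2},\qquad N_3=1+\rho^3,\qquad C_m=\frac{N_m}{\tau-\rho^m}.
\]
Then $C=\max(1,C_1,C_2,C_3)$. A \emph{chain of length $m\ge1$ toward $a$} is a sequence of points $t_0,\dots,t_m$, all different from $a$, such that
\begin{equation}\label{eq:chain}
D(t_{j+1},a)\le\rho\,D(t_j,a)\quad\text{and}\quad D(t_j,t_{j+1})\le D(t_j,a)\qquad(0\le j<m).
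\end{equation}

\begin{lemma}[cf.~\cite{ABS,AS}]\label{lem:walk}
At any stage of a search, if $v\in B_e$ and $a\in V\setminus B$, then some chain toward $a$ starts at $v$ and ends in $B_u$.
\end{lemma}
\begin{proof}
Let $t_0=v$. If $t_j\in B_e$, then $(t_j,a)\notin E$ because $a$ is undiscovered. Let $t_{j+1}$ certify $(t_j,a)$. It lies in $B$, so it differs from $a$. The distances to $a$ strictly decrease, so the process reaches $B_u$ after finitely many steps.
\end{proof}

\subsection{Case A: no candidate remains}

If ABS ends with $B_u=\emptyset$, then $s\in B_e$ and Lemma~\ref{lem:walk} forces $B=V$. The answer is exact.

\subsection{Case B: the stopping rule applies}

Let $x$ be the node selected when ABS stops. The $k$ nodes that trigger the rule differ from $x$, and distances to $q$ are distinct, so $D(b_k,q)<D(x,q)$. As $x$ is the closest node of $B_u$, we get $b_k\in B_e$ and
\begin{equation}\label{eq:stop}
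\tau D(b_k,q)\le D(t,q)\qquad\text{for all }t\in B_u .
\end{equation}
The next lemma limits how far from $q$ a chain can end.

\begin{lemma}\label{lem:chain}
Let $t_0,\dots,t_m$ be a chain toward $a$ in Euclidean space, and let $\mu=\min(m,3)$. For every point $q$,
\[
D(t_m,q)\le\rho^{\mu}D(t_0,q)+N_\mu D(a,q).
\]
\end{lemma}

\begin{proof}
Translate and scale so that $a=0$ and $\|t_0\|=1$. Ptolemy's inequality, valid for any four points of a Euclidean space, states that
\[
D(t_m,q)\,D(t_0,a)\le D(t_0,q)\,D(t_m,a)+D(a,q)\,D(t_0,t_m).
\]
Since $D(t_m,a)\le\rho^m\le\rho^\mu$, it remains to prove $\|t_0-t_m\|\le N_\mu$.

\smallskip\noindent\textbf{Sub-case B1: $m=1$.}
This is the second condition of~\eqref{eq:chain}.

\smallskip\noindent\textbf{Sub-case B2: $m=2$.}
Write $t_j=r_ju_j$ with $r_j>0$ and $\|u_j\|=1$, so that $r_0=1$. Squaring $\|t_j-t_{j+1}\|\le\|t_j\|$ gives $\langle u_j,u_{j+1}\rangle\ge r_{j+1}/(2r_j)$. By the Cauchy--Schwarz and AM--GM inequalities,
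\[
\|u_0+u_2\|\ \ge\ \langle u_0+u_2,u_1\rangle\ \ge\ \frac{r_1}{2}+\frac{r_2}{2r_1}\ \ge\ \sqrt{r_2}.
\]
Consequently
\begin{equation}\label{eq:twohop}
\|t_0-t_2\|^2=(1+r_2)^2-r_2\|u_0+u_2\|^2\le 1+2r_2 ,
\end{equation}
and $r_2\le\rho^2$ gives $\|t_0-t_2\|\le N_2$.

\smallskip\noindent\textbf{Sub-case B3: $m\ge3$.}
By the triangle inequality, $\|t_0-t_m\|\le1+\rho^m\le N_3$.
\end{proof}

\subsection{Assembling the bound}

In Case B, let $a\in V\setminus B$. Lemma~\ref{lem:walk} gives a chain toward $a$ from $t_0=b_k$ to some $t_m\in B_u$. By~\eqref{eq:stop} and Lemma~\ref{lem:chain},
\[
\tau D(b_k,q)\le D(t_m,q)\le\rho^\mu D(b_k,q)+N_\mu D(a,q).
\]
Thus $D(b_k,q)\le C_\mu D(a,q)\le C\,D(a,q)$, and Lemma~\ref{lem:ranks} proves Theorem~\ref{thm:ratio}(a). \qed

\subsection{Tightness}\label{sec:tight}

We prove Theorem~\ref{thm:ratio}(b). Let $1\le c<C$, and choose $m\in\{1,2,3\}$ with $C_m=C$. Identify $\Rbb^2$ with $\mathbb C$, and put $a=0$.

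\paragraph{An extremal chain.}
Let $\theta=\arccos(\rho/2)\in(\pi/3,\pi/2)$, and define
\[
t_0=1,\qquad t_1=\rho e^{\mathrm i\theta},\qquad t_2=\rho^2e^{2\mathrm i\theta},\qquad t_3=-\rho^3 .
\]
Each quotient $t_{j+1}/t_j$ equals $\rho e^{\mathrm i\psi}$ for some $0<\psi\le\theta$, since $0<\pi-2\theta<\theta$. For $0<\lambda\le1$,
\begin{equation}\label{eq:step}
|1-\lambda\rho e^{\mathrm i\psi}|^2=1-2\lambda\rho\cos\psi+\lambda^2\rho^2\le1-\lambda(1-\lambda)\rho^2 .
\end{equation}
Taking $\lambda=1$ shows that the points form a chain toward $0$. From $\cos\theta=\rho/2$ and $\cos2\theta=\rho^2/2-1$ we get $|1-t_j|=N_j$ for $j=1,2$, and the same is clear for $j=3$. We keep only $t_0,\dots,t_m$.

\paragraph{The query.}
Let $\omega=t_m/|t_m|$, which is not $1$. For $\sigma\ge1$, put $q_\sigma=(\sigma-\rho^m)/(\sigma-\bar\omega)\neq0$. Then
\[
q_\sigma-t_0=\frac{\bar\omega(1-t_m)}{\sigma-\bar\omega},\qquad
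q_\sigma-t_m=\frac{\sigma(1-t_m)}{\sigma-\bar\omega},
\]
and therefore
\begin{equation}\label{eq:query}
|q_\sigma-t_m|=\sigma|q_\sigma-t_0|,\qquad |q_\sigma-t_0|=\frac{N_m}{\sigma-\rho^m}\,|q_\sigma| .
\end{equation}
We claim that $|q_\tau-t_j|\ge C|q_\tau|$ for all $0\le j\le m$, so that no point of the chain is a better answer than $t_0$. For $j\in\{0,m\}$ this follows from~\eqref{eq:query}. For $0<j<m$, apply Lemma~\ref{lem:chain} to $t_j,\dots,t_m$, which has length $l=m-j\le2$. Since $N_l=C_l(\tau-\rho^l)\le C(\tau-\rho^l)$,
\[
\tau C|q_\tau|=|q_\tau-t_m|\le\rho^l|q_\tau-t_j|+C(\tau-\rho^l)|q_\tau| ,
\]
which rearranges to the claim.

\paragraph{Making the inequalities strict.}
First take $q=q_\sigma$ with $\sigma>\tau$ close to $\tau$. Then replace each $t_j$ by $\lambda^jt_j$, with $\lambda<1$ close to $1$. The resulting points satisfy
\begin{enumerate}[label=(T\arabic*),itemsep=1pt]
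\item $\alpha D(t_{j+1},a)<D(t_j,a)$ and $D(t_j,t_{j+1})<D(t_j,a)$ for $0\le j<m$;
\item $D(t_j,t_l)>D(t_j,a)$ for $0\le l<j<m$;
\item $D(t_m,q)>\tau D(t_0,q)$;
\item $D(t_j,q)>c\,D(a,q)$ for $0\le j\le m$.
\end{enumerate}
Here (T1) follows from~\eqref{eq:step}, and the rest follow by continuity. For (T2), the original chain has $|t_1-t_0|=1>\rho$, $|t_2-t_1|=\rho>\rho^2$ and $|t_2-t_0|>1>\rho^2$. For (T3) use~\eqref{eq:query}, and for (T4) use the claim and $c<C$.

Now replace $t_0$ by a set $S$ of at least $k$ points close to it, and $a$ by a set $A$ of $k$ points close to it. Let $V=S\cup\{t_1,\dots,t_m\}\cup A$. If the two clusters are small enough, (T1)--(T4) hold with any point of $S$ in place of $t_0$ and any point of $A$ in place of $a$, and moreover
\begin{enumerate}[label=(T5)]
\item $D(u,u')<D(u,w)<\alpha D(u',w)$ for all $u,u'\in S$ and $w\in V\setminus S$.
\end{enumerate}
All these conditions are open, so we may also assume that the distances to $q$ are distinct. Let $G$ be the slow-preprocessing graph on $V$.

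\paragraph{Only $t_m$ leads into $A$.}
Let either $j=0$ and $u\in S$, or $1\le j<m$ and $u=t_j$. In the first case let $w$ be the first node outside $S$ in the scan of $u$, and in the second case let $w$ be the very first node. Then $w$ is accepted, because by (T5) a node of $S$ cannot prune it in the first case.

By (T1), $D(u,w)\le D(u,t_{j+1})<D(u,a')$ for every $a'\in A$. Together with (T2), this shows that $w=t_l$ for some $l>j$, and that $w$ is scanned before all of $A$. By (T1) again, $w$ prunes every node of $A$. Hence $u$ has no edge into $A$.

\paragraph{The run of ABS.}
Start at $s\in S$. As long as $S\not\subseteq B_e$, the set $B_u$ contains a node of $S$. Indeed, otherwise $s\in B_e$ and some $u\in S$ is undiscovered. Lemma~\ref{lem:walk} then gives a node of $B_u$ closer to $u$ than $s$ is, and by (T5) that node lies in $S$.

By (T3), therefore, $t_m$ can be selected only after all of $S$ has been expanded. At that moment the stopping rule applies, again by (T3). So $t_m$ is never expanded and no node of $A$ is discovered. Since $|A|=k$, (T4) gives
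\[
D(b_i,q)>c\max_{a'\in A}D(a',q)\ge c\,D(a_i,q)\qquad(i=1,\dots,k).
\]
This proves Theorem~\ref{thm:ratio}(b). \qed

\begin{remark}\label{rem:slow}
The size of $S$ is arbitrary, which has two consequences. First, the ratio remains exactly $C$ if the stopping rule asks for $L\ge k$ nodes instead of $k$, so a wider beam does not help. Second, take the instance for $\gamma=0$ and any $1\le c<\frac{\alpha}{\alpha-1}$. A search that always expands the candidate closest to $q$ expands all $|S|\ge n-k-3$ nodes of $S$ before it holds a $c$-approximate answer, whatever its stopping rule. With evenly spread clusters, this instance has $\Delta=O_{\alpha,c}(n)$.
\end{remark}

\section{Lower-bound beam search}\label{sec:lbs}

In this section $D$ is any metric and $G$ is $\alpha$-reachable. Neither sortedness nor distinct distances are needed, and ties are broken arbitrarily.

\subsection{The algorithm}

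For $x\in B_u$, define
\begin{equation}\label{eq:key}
\key(x)=\max_{u\in B_e}\ \max\left(\frac{\alpha D(x,q)-D(u,q)}{\alpha+1},\ \ D(x,q)-\frac{D(x,u)}{\alpha-1}\right).
\end{equation}
The first expression alone would order the candidates by distance from $q$, as ABS does. The second postpones a candidate that lies close to an expanded node, which keeps the search from stalling in a cluster.

\begin{algorithm}[ht]
\caption{Lower-bound beam search (LBS)}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\alpha$-reachable graph $G$, start node $s$, query $q$, target $k$, ratio $c\ge1$.
\STATE Set $B\gets\{s\}$ and expand $s$.
\WHILE{$B_u\ne\emptyset$}
\STATE $x\gets$ a node of $B_u$ with the smallest current key.
\STATE $r\gets$ the $k$-th smallest distance from $q$ to a node of $B$, or $\infty$ if $|B|<k$.
\STATE \textbf{if} $\key(x)\ge r/c$ \textbf{then break}; \textbf{else} expand $x$.
\ENDWHILE
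\STATE Return the $k$ nodes of $B$ closest to $q$.
\end{algorithmic}
\end{algorithm}

\subsection{Approximation guarantee}

\begin{lemma}\label{lem:key}
At any time after $s$ is expanded, for every $a\in V\setminus B$ there is $y\in B_u$ with $\key(y)\le D(a,q)$.
\end{lemma}
\begin{proof}
Let $y$ be a node of $B$ closest to $a$. For each $u\in B_e$, the pair $(u,a)$ is not an edge, and a node certifying it lies in $B$. Hence
\[
\alpha D(y,a)\le D(u,a)\qquad\text{for all }u\in B_e .
\]
As $D(y,a)>0$, this rules out $y\in B_e$, so $y\in B_u$. Fix $u\in B_e$. By the triangle inequality,
\[
\alpha\bigl(D(y,q)-D(a,q)\bigr)\le\alpha D(y,a)\le D(u,q)+D(a,q),
\]
so the first expression in~\eqref{eq:key} is at most $D(a,q)$. Also $\alpha D(y,a)\le D(u,y)+D(y,a)$, and so
\[
D(y,q)-\frac{D(y,u)}{\alpha-1}\le D(y,q)-D(y,a)\le D(a,q).\qedhere
\]
\end{proof}

If LBS ends with $B_u=\emptyset$, the lemma gives $B=V$. Otherwise every key is at least $r/c$ at termination, so $D(b_k,q)=r\le c\,D(a,q)$ for every $a\in V\setminus B$. By Lemma~\ref{lem:ranks}, the answer is $c$-approximate.

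\subsection{Number of expansions}

Let $c>1$, $\varepsilon=\min(c-1,1)$, $\delta=D(a_k,q)$ and $\kappa=\frac{\alpha+1}{\alpha-1}$. Let $x_0=s,x_1,x_2,\dots$ be the expanded nodes in order. For $j\ge1$, $\key(x_j)$ denotes the key when $x_j$ is selected. At that time $\key(x_j)<r/(1+\varepsilon)$, and moreover
\begin{equation}\label{eq:keydelta}
\key(x_j)\le\delta .
\end{equation}
If one of $a_1,\dots,a_k$ is still undiscovered, \eqref{eq:keydelta} follows from Lemma~\ref{lem:key}. If not, it follows from $r=\delta$.

\paragraph{Approaching the query.}
Use~\eqref{eq:keydelta} with the first expression of~\eqref{eq:key} and $u=x_{j-1}$. Since $(\alpha-1)\kappa=\alpha+1$, this gives
\[
\alpha\bigl(D(x_j,q)-\kappa\delta\bigr)\le D(x_{j-1},q)-\kappa\delta .
\]
Also $D(s,q)-\kappa\delta\le D(s,a_k)\le D_{\max}$. With $J=\lceil\log_\alpha(4\Delta)\rceil$, we obtain
\[
D(x_j,q)\le\kappa\delta+D_{\min}/4\qquad(j\ge J).
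\]
If $\kappa\delta<D_{\min}/4$, at most one node is this close to $q$. There are then at most $J+1$ expansions, which is within the claimed bound. So assume $\kappa\delta\ge D_{\min}/4$. Then $\delta>0$, and $D(x_j,q)\le2\kappa\delta$ for all $j\ge J$.

\paragraph{Separation.}
Call a node $x$ \emph{near} if $D(x,q)<(1+\varepsilon/2)\delta$. Set aside the nodes $x_0,\dots,x_{J-1}$, the first $k-1$ near nodes to be expanded, and the at most $k-1$ nodes with $D(x,q)<\delta$. Call the remaining expanded nodes \emph{regular}. We claim that every regular $x$ satisfies
\begin{equation}\label{eq:gap}
D(x,q)-\key(x)\ \ge\ h(x):=\max\bigl(D(x,q)-\delta,\ \varepsilon\delta/4\bigr).
\end{equation}
By~\eqref{eq:keydelta} the left side is at least $D(x,q)-\delta$, which proves the claim if $x$ is not near. If $x$ is near, then $B$ contains at least $k$ near nodes when $x$ is selected, counting $x$ itself. Hence $r<(1+\varepsilon/2)\delta$, and
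\[
\key(x)<\frac{1+\varepsilon/2}{1+\varepsilon}\,\delta\le\delta-\frac{\varepsilon\delta}{4}\le D(x,q)-\frac{\varepsilon\delta}{4}.
\]
This proves~\eqref{eq:gap}. The second expression of~\eqref{eq:key} now gives
\begin{equation}\label{eq:sep}
D(x,u)\ge(\alpha-1)h(x)\qquad\text{for every regular $x$ and every $u$ expanded before $x$.}
\end{equation}
At most $J+2k-2\le 2k+\log_\alpha(4\Delta)$ nodes were set aside. It remains to bound the number of regular nodes by $M$.

\paragraph{Doubling metrics.}
The regular nodes lie within distance $4\kappa\delta$ of any one of them. By~\eqref{eq:sep}, they are at least $(\alpha-1)\varepsilon\delta/4$ apart. Their number is therefore at most $\max\bigl(1,(64\kappa/((\alpha-1)\varepsilon))^d\bigr)$, which proves Theorem~\ref{thm:lbs}(a).

\paragraph{Euclidean space.}
For $i\ge0$, let $h_i=2^i\varepsilon\delta/4$, and let $X_i$ be the set of regular nodes with $h_i\le h(x)<2h_i$. If $X_i\neq\emptyset$, then $h_i\le2\kappa\delta$. Each $x\in X_i$ has $\delta\le D(x,q)<\delta+2h_i$.

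Put $\beta=\min(\alpha-1,1)/2$. By~\eqref{eq:sep}, the open balls of radius $\beta h_i$ around the nodes of $X_i$ are disjoint. They lie in a shell around $q$ of width at most $4h_i$ and outer radius $\delta+3h_i\le7\kappa\delta$. Comparing volumes,
\[
|X_i|\le\frac{4d\,h_i(7\kappa\delta)^{d-1}}{(\beta h_i)^d}=\frac{4d}{\beta^d}\left(\frac{28\kappa}{2^i\varepsilon}\right)^{d-1}.
\]
For $d\ge2$, the sum over $i$ is at most $8d\beta^{-d}(28\kappa/\varepsilon)^{d-1}$. This completes the proof of Theorem~\ref{thm:lbs}. \qed

\paragraph{Distance computations.}
If the out-degree is at most $R$ and $T$ nodes are expanded, then at most $1+RT$ nodes are discovered. LBS thus computes at most $1+RT$ distances to $q$. Maintaining the keys takes at most $T(1+RT)$ further distances between nodes.

\subsection{Tightness}

Consider any search, possibly randomized, that is given $q$ and $s$, sees other nodes only as out-neighbors of the nodes it expands, and returns $k$ discovered nodes. It may use the coordinates of discovered nodes in any way.

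\begin{theorem}\label{thm:lower}
Let $\alpha>1$, $d\ge2$ and $0<\varepsilon\le1$. Suppose that such a search returns a $(1+\varepsilon)$-approximate answer with probability at least $2/3$ on every sorted $\alpha$-reachable graph in $\Rbb^d$. Then its worst-case number of expansions is at least
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item $\frac23(20\alpha d\varepsilon)^{-(d-1)}$, on instances with $k=1$ and $\Delta\le8/\varepsilon$;
\item $\log_\alpha\Delta-O_\alpha(1)$, on instances with $k=1$ and arbitrarily large $\Delta$;
\item $k/3$, on instances with $\Delta=O(\alpha k)$, whenever $3$ divides $k$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Each of the three families makes a different term of Theorem~\ref{thm:lbs}(b) the dominant one.

\section{Conclusion}

The worst-case ratio of ABS on sorted $\alpha$-reachable Euclidean graphs is the largest of $1$ and three fractions, corresponding to walks of one, two and at least three hops. It does not depend on $k$, and it is already the worst case for DiskANN's slow-preprocessing graphs in the plane. With a different order of expansion, every $\alpha$-reachable graph supports every accuracy $1+\varepsilon$. For fixed $\alpha$ and $d$, the number of expansions in $\Rbb^d$ is optimal in each of its terms.

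\paragraph{Limitations.}
Like the earlier guarantees, ours assume $\alpha$-reachability, so they do not cover DiskANN's fast construction. The cost bound is exponential in the dimension. Its optimality concerns expansions, not total time, and refers to the whole class of sorted $\alpha$-reachable graphs. Particular graphs may admit faster searches. We have not evaluated LBS experimentally.

\paragraph{Future work.}
It is open whether slow-preprocessing graphs themselves require $\Omega(\varepsilon^{-(d-1)})$ expansions. It would also be useful to maintain the keys with $O(RT)$ distance computations.

\appendix
\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\paragraph{(a) Dependence on $\varepsilon$.}
We place many small groups of points just outside the unit sphere around $q=0$, and hide the nearest neighbor next to one of them. Let
\[
Y=\{y\in5\alpha\varepsilon\,\mathbb Z^{d-1}:\ \|y\|_\infty\le1/(4d)\},\qquad\text{so that}\quad |Y|\ge(20\alpha d\varepsilon)^{-(d-1)} .
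\]
For $y\in Y$, let $z_y=(y,\sqrt{1-\|y\|^2})$. Since $\|y\|\le\sqrt{d-1}/(4d)\le1/8$, the last coordinate of $z_y$ is at least $7/8$. With $e_1,\dots,e_d$ the standard basis, put
\[
W=\{2\varepsilon(e_d\pm e_l):1\le l<d\},\qquad P_y=z_y+W,\qquad P=\bigcup_{y\in Y}P_y .
\]
For $w\in W$ we have $\|z_y+w\|\ge1+\langle z_y,w\rangle\ge1+3\varepsilon/2$. So $z_y$ is the only $(1+\varepsilon)$-approximate answer in $V_y=P\cup\{z_y\}$. Points of different groups differ by at least $5\alpha\varepsilon-4\varepsilon$ in some coordinate. It follows that the groups are disjoint and that all distances in $V_y$ lie in $[\varepsilon,8]$.

Let $G_y$ be the complete directed graph on $V_y$ without the edges from $P\setminus P_y$ to $z_y$. We check that it is sorted $\alpha$-reachable. Take $p=z_{y'}+w'$ with $y'\ne y$ and $w'\in W$, and let $H=\|y'-y\|_\infty\ge5\alpha\varepsilon$. The last coordinates of $z_y$ and $z_{y'}$ sum to more than $1$, so they differ by at most
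\[
\bigl|\|y\|^2-\|y'\|^2\bigr|\le(d-1)H/(2d)\le H/2 .
\]
Choose $l$ and a sign with $\pm(y'_l-y_l)=H$. With the same sign, let $w=2\varepsilon(e_d\pm e_l)$ and $t=z_y+w\in P_y$. Any two vectors of $W$ have nonnegative inner product, so
\[
2\langle p-z_y,w\rangle\ge2\langle z_{y'}-z_y,w\rangle\ge2\varepsilon H\ge8\varepsilon^2=\|w\|^2 .
\]
This says that $\|p-t\|\le\|p-z_y\|$. From coordinate $l$ we also get
\[
\|p-z_y\|\ge H-2\varepsilon\ge3\alpha\varepsilon\ge\alpha\|t-z_y\| .
\]
Hence $t$ certifies $(p,z_y)$.

Fix a start node in $P$, and suppose that the search makes at most $T$ expansions on each $G_y$. Fix its random bits, and run it for up to $T$ expansions on the complete graph on $P$. This run expands nodes of at most $T$ groups. For every other group $P_y$, the run on $G_y$ is identical and misses $z_y$. For uniformly random $y$, the success probability is therefore at most $T/|Y|$, and so $T\ge\frac23|Y|$.

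\paragraph{(b) Dependence on $\Delta$.}
We use a geometric sequence on a line, in the spirit of~\cite[Theorem~3.5]{IX}. For $m\ge2$, let $p_j=\alpha^{-j}$ for $0\le j<m$, and let $p_m=0$. Include the edge $(p_j,p_l)$ whenever $l\ne j$ and $l\le j+1$. If $l>j+1$, then $p_{j+1}$ lies between $p_j$ and $p_l$, and $\alpha(p_{j+1}-p_l)\le p_j-p_l$. So the graph is sorted $\alpha$-reachable. For $q=0$ and $s=p_0$, the only valid answer is $p_m$, and discovering it takes $m$ expansions. The spread is $\alpha^{m-1}/\min(1,\alpha-1)$.

\paragraph{(c) Dependence on $k$.}
Let $V$ consist of the $k/3$ triples $\{4\alpha i-1,\,4\alpha i,\,4\alpha i+1\}$, $1\le i\le k/3$, on a line. From the complete directed graph, delete every edge that enters the midpoint of a triple from outside that triple. Each deleted edge has length at least $4\alpha-1>\alpha$, and is certified by the nearer endpoint of the triple. Start at an endpoint. Since $|V|=k$, every node must be discovered, so some node of every triple must be expanded. \qed

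\end{document}
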